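\documentclass[letterpaper,12pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\Re{{\rm Re}}
\def\Im{{\rm Im}}
\def\Tr{{\rm Tr}}
\def\rT{{\rm T}}
\def\rd{{\rm d}}
\def\re{{\rm e}}
\def\bE{{\bf E}}
\def\bP{{\bf P}}
\def\mR{{\mathbb R}}
\def\mC{{\mathbb C}}
\def\cD{{\cal D}}
\def\cE{{\cal E}}
\def\cG{{\cal G}}
\def\cN{{\cal N}}
\def\cP{{\cal P}}
\def\cT{{\cal T}}
\def\cU{{\cal U}}
\def\fg{{\mathfrak g}}
\def\fk{{\mathfrak k}}
\def\ox{\otimes}
\def\bra{\langle}
\def\ket{\rangle}
\def\Ups{\Upsilon}
\def\veps{\varepsilon}

\title{\Large\bf Characterization of Pure States Approximable with Bounded Energy\\
by Quasilinear Quantum Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\onecolumn
\begin{document}
\maketitle

\begin{abstract}
This paper determines which pure states can be approximated, with bounded mean energy,
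by Markovian bosonic systems with polynomial Hamiltonian and coupling operators and
closed moment equations. Such a quasilinear system may contain any finite number of
auxiliary modes. It is either time-varying and started in a Gaussian state, or
time-invariant, quadratically stable and in its invariant state. We prove that a pure
state of finitely many modes can be approximated in this way if and only if it is a
cubic phase state up to a Gaussian unitary. The approximation is achieved by
time-varying systems. For every other pure target, including excited Fock states and
cat states, the infidelity is at least $\exp(-C\cE^{3/2})$, where $\cE$ is the mean
energy of the output modes and $C$ depends only on the target. A separate inequality,
which needs no energy bound, rules out accurate grid states. The proof combines a dual
classical diffusion, a dimension-free estimate for its cubic phase, and a rigidity
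theorem for the Monge--Amp\`ere equation.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This paper studies state preparation by open bosonic systems whose moments obey closed
equations. Linear systems have this property and can stabilize any pure Gaussian state
\cite{KY}, but they never leave the Gaussian class. Vladimirov and Petersen \cite{VP}
showed that closure survives when suitably constrained quadratic coupling operators are
balanced by a cubic Hamiltonian. They proposed these \emph{quasilinear} systems as a
source of non-Gaussian states with computable moments, without determining which states
can be obtained. Closure criteria, including an example with a cubic Hamiltonian, were
also found by \v{Z}unkovi\v{c} \cite{Z}, and the subclass with self-adjoint quadratic
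couplings has been analysed in \cite{BZ,IT}. The closest result on state preparation is
that of Brunelli and Houhou \cite{BH}, who studied the exact pure steady states of one
mode with one quadratic coupling operator, with no closure requirement. Their states
include Fock-like states, cat-like states and the cubic phase state, which was
introduced in \cite{GKP} as a resource for universal quantum computation. Thus quadratic
coupling alone allows a wide choice of targets, and the question is how much of this
choice is compatible with closure. An analysis of exact pure steady states cannot answer
it, because a target might be approached by systems with more and more auxiliary modes
and faster and faster rates.

We answer the question for any finite number of modes, for approximations in which the
mean energy of the output modes stays bounded. The systems are either started in a
Gaussian state or quadratically stable and stationary. Up to Gaussian unitaries, the
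pure states which they can approximate are exactly the states $\re^{iC(q)}|0\ket$, where
$C$ is a real cubic form in the positions (Theorem~\ref{th:iff}). Every other pure state
is separated from their outputs by a fidelity gap which depends only on that state and
on the output energy (Theorem~\ref{th:gap}). The number of auxiliary modes, their
energy, the coupling strengths and the running time are unrestricted. For the grid
states of \cite{GKP} we obtain an explicit obstruction which holds at all energies
(Theorem~\ref{th:grid}).

The argument starts from a Feynman--Kac representation of the characteristic function.
In addition to Gaussian terms, it contains a random cubic phase, whose total variation
we bound independently of the system. This reduces the problem to a system of
second-order differential equations for the target, which we solve with the help of
Calabi's theorem on improper affine spheres \cite{C}.

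%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{QUASILINEAR SYSTEMS AND ATTAINABLE STATES}\label{sec:class}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $X$ be the vector of positions $q_j$ and momenta $p_j$ of $N$ modes, and put
\[
 [X,X^\rT]=i\Theta,\qquad
 \Theta:=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad
 \omega(u,v):=u^\rT\Theta v,\qquad
 \{f,g\}:=\omega(\nabla f,\nabla g).
\]
The same symbols are used for any number of modes. Functions of $x\in\mR^{2N}$ are
identified with their Weyl quantizations \cite{F}, and $\cP_d$ denotes the complex
polynomials of degree at most $d$. For $f\in\cP_2$ we have $[f,g]=i\{f,g\}$. A state
$\varrho$ has the characteristic function $\chi(u):=\Tr(\varrho e_u)$, where
$e_u:=\re^{iu^\rT X}$. The operator products $ge_u$ and $e_ug$ have the symbols
\begin{equation}\label{shift}
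 g(x-\Theta u/2)\re^{iu^\rT x},\qquad g(x+\Theta u/2)\re^{iu^\rT x}.
\end{equation}
A Gaussian unitary is one which implements an affine symplectic change of $X$. We will
repeatedly use the classical \emph{braid lemma}: a trilinear form which is symmetric in
its first two arguments and antisymmetric in its last two is zero.

Consider the Heisenberg generator
\begin{equation}\label{G}
 \cG(\xi):=i[H,\xi]+\sum_k\Big(L_k^\dagger\xi L_k
 -\tfrac12\big(L_k^\dagger L_k\xi+\xi L_k^\dagger L_k\big)\Big),
\end{equation}
with a real polynomial $H$ and finitely many complex polynomials $L_1,L_2,\ldots$. We
call $\cG$ \emph{quasilinear} if it preserves $\cP_1$ and $\cP_2$. This includes the
systems of \cite{VP} with a nonsingular commutation matrix, and every generator
(\ref{G}) whose moment equations close at all orders. The normal form (\ref{normal})
below is essentially \cite[Theorems 1, 2]{VP} in different variables.

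\begin{lem}\label{lem:normal}
The generator (\ref{G}) is quasilinear if and only if it can be represented with
\begin{equation}\label{normal}
 L_k=\tfrac12x^\rT A_kx+(\alpha_k+i\beta_k)^\rT x,\qquad
 H=\tfrac12x^\rT A_0x+\alpha_0^\rT x-\tfrac16c(x),
\end{equation}
where the matrices $A_k$ are real symmetric, the vectors $\alpha_k,\beta_k$ are real,
the tensor $\sum_kA_k\ox\beta_k$ is totally symmetric, and
$c(x):=\sum_k(x^\rT A_kx)\beta_k^\rT x$. In this case the master equation
$\partial_t\chi(u)=\Tr(\varrho\,\cG(e_u))$ takes the form
\begin{align}
\nonumber
 \partial_t\chi={}&(Fu)^\rT\nabla\chi+i\big(f(u)-\kappa(u)/6\big)\chi\\
\label{PDE}
 &+\sum_k\Big(\tfrac12(S_ku)^\rT(\nabla^2\chi)S_ku+im_k(u)(S_ku)^\rT\nabla\chi
 -\tfrac12\big(m_k(u)^2+l_k(u)^2\big)\chi\Big).
\end{align}
Here $S_k:=A_k\Theta^\rT$, $m_k(u):=\omega(u,\alpha_k)$, $l_k(u):=\omega(u,\beta_k)$,
\[
 Fu:=S_0u+\sum_k\big(\tfrac12S_k^2u+m_k(u)\beta_k-l_k(u)\alpha_k\big),\qquad
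 f(u):=m_0(u)+\tfrac12\sum_km_k(S_ku),
\]
and $\kappa(u):=\kappa(u,u,u)$ comes from the totally symmetric form
\begin{equation}\label{kappa}
 \kappa(u,v,w):=\omega(u,v\circ w),\qquad v\circ w:=\sum_kl_k(v)S_kw=w\circ v.
\end{equation}
All sums are over $k\geq1$.
\end{lem}

\begin{proof}
We have
\[
 \cG(X_jX_l)-\cG(X_j)X_l-X_j\cG(X_l)=\sum_k[X_j,L_k]^\dagger[X_l,L_k].
\]
For $j=l$, the leading symbol on the right is a sum of squared moduli. Hence $\cG$ is
quasilinear if and only if all $L_k$ belong to $\cP_2$ and $\cG(X)$ is affine. Absorb
the constant terms of the $L_k$ into $H$, and write $L_k=a_k+ib_k$, where $a_k,b_k$ are
real and have Hessians $A_k,B_k$. With $\xi\bullet\eta:=(\xi\eta+\eta\xi)/2$,
\begin{equation}\label{Gab}
 \cG(\xi)=i[H,\xi]+\sum_k\Big(\tfrac12\{\{\xi,a_k\},a_k\}+\tfrac12\{\{\xi,b_k\},b_k\}
 +b_k\bullet\{\xi,a_k\}-a_k\bullet\{\xi,b_k\}\Big).
\end{equation}
Thus $\cG(X)$ is affine exactly when the one-form
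$\rd H+\sum_k(b_k\rd a_k-a_k\rd b_k)$ has affine coefficients. This requires the
two-form $\sum_k\rd a_k\wedge\rd b_k$ to be constant.

The quadratic part of the two-form vanishes when
$\sum_k(A_k\ox B_k-B_k\ox A_k)$ is antisymmetric in its second and fourth indices. By
the braid lemma, this tensor is then zero. Hence the positive semi-definite tensor
$\sum_k(A_k+iB_k)\ox(A_k-iB_k)$ is real. A unitary recombination of the $L_k$, which
does not change $\cG$, therefore makes all $B_k$ zero. The linear part of the two-form
is now $\sum_k(A_kx)\wedge\beta_k$, and its vanishing is the stated symmetry. Under this
symmetry the quadratic part of $\sum_k(b_k\rd a_k-a_k\rd b_k)$ equals $\rd c/6$. This
gives (\ref{normal}) and its converse.

Finally, apply (\ref{Gab}) to $e_u$ and use (\ref{shift}). The terms from $i[H,e_u]$ and
the products $\bullet$ which are quadratic in $x$ cancel. Their terms which are cubic in
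$u$ are $ic(\Theta u)/24$ and $ic(\Theta u)/8$, with sum $-i\kappa(u)/6$. The other terms
of (\ref{PDE}) follow from $\{e_u,a_k\}=\big((S_ku)^\rT\nabla_u+im_k(u)\big)e_u$ and
$\{e_u,b_k\}=il_k(u)e_u$.
\end{proof}

Let $\mu$ be the mean vector of the state and $\Sigma$ the real part of its covariance
matrix. Expansion of (\ref{PDE}) to second order at $u=0$ gives
\begin{equation}\label{cov}
 u^\rT\dot\Sigma u=2u^\rT\Sigma Fu
 +\sum_k\big((S_ku)^\rT\Sigma S_ku+\tilde m_k(u)^2+l_k(u)^2\big),
 \qquad \tilde m_k(u):=m_k(u)+\mu^\rT S_ku.
\end{equation}
As in \cite{VP}, a time-invariant system is \emph{quadratically stable} if the operator
$\Sigma\mapsto F^\rT\Sigma+\Sigma F+\sum_kS_k^\rT\Sigma S_k$ on symmetric matrices is
Hurwitz.

A state $\rho$ of $n$ modes is called \emph{attainable} if it is the reduced state of
the first $n$ modes of an $N$-mode state $\varrho$, for some $N\geq n$, which arises in
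one of two ways.
\begin{itemize}
\item[(a)] The state $\varrho$ is the final value of a solution of (\ref{PDE}) on a
finite time interval, with a Gaussian initial state and piecewise continuous
coefficients in (\ref{normal}). A solution is understood as a trace-norm continuous
family of states with bounded fourth moments.
\item[(b)] The state $\varrho$ has finite second moments and is a stationary solution of
(\ref{PDE}) for a quadratically stable time-invariant system.
\end{itemize}
No existence theory is needed below: the negative results hold for all such solutions,
and the solutions in Section~\ref{sec:gen} are explicit. Attainability is preserved by
partial traces. It is also preserved by Gaussian unitaries, which can be applied to the
whole evolution. The output energy is measured by
\[
 \cE(\rho):=\sum_{j=1}^n\Tr\big(\rho(q_j^2+p_j^2)\big)\geq1.
\]

A \emph{cubic phase state} is a vector $\cU\re^{iC(q)}|0\ket$, where $\cU$ is a Gaussian
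unitary, $C$ is a real cubic form in $q_1,\ldots,q_n$ (possibly zero), and $|0\ket$ is
the vacuum. A vector has a \emph{cubic factor} if it equals $\cU(\psi_1\ox\psi')$, where
$\cU$ is Gaussian and $\psi_1$ is a cubic phase state of $d$ modes, $1\leq d\leq n$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{DUAL CLASSICAL DIFFUSION}\label{sec:dual}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Fix an attainable state, and let it be produced at time $0$. Every Gaussian state is
invariant for a linear system with $F=-I/2$, namely thermal damping in its Williamson
coordinates. In case (a), we use this system to extend the evolution to the infinite
past. In both cases we then have bounded coefficients and a solution with bounded second
moments on $(-\infty,0]$. The moment assumptions make $\chi$ twice continuously
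differentiable in $u$ and piecewise continuously differentiable in time.

From now on, $s\geq0$ is the reversed time, and $\chi_s$, $\Sigma_s$ and all
coefficients refer to time $-s$. Consider the classical It\^o equation
\begin{equation}\label{SDE}
 \rd u_s=Fu_s\rd s+\sum_kS_ku_s\rd w_k,
\end{equation}
driven by independent standard Wiener processes, with probability $\bP$ and expectation
$\bE$. In both cases (a) and (b), $u_s\to0$ in mean square as $s\to\infty$. Put
$\|u\|_s^2:=u^\rT\Sigma_su$ and
\begin{align*}
 G_s(u)&:=\|u_s\|_s^2+\int_0^s\sum_k\big(\tilde m_k(u_t)^2+l_k(u_t)^2\big)\rd t,\\
 \gamma(u,v)&:=2\sum_k\big(l_k(u)\tilde m_k(v)-\tilde m_k(u)l_k(v)\big).
\end{align*}
By the uncertainty relation $|\omega(u,v)|\leq2\|u\|_s\|v\|_s$, any two continuous paths
satisfy
\begin{equation}\label{area}
 |\omega(u_s,v_s)|+\int_0^s|\gamma(u_t,v_t)|\rd t\leq G_s(u)+G_s(v).
\end{equation}

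\begin{lem}\label{lem:mart}
Let $u,v$ solve (\ref{SDE}) with deterministic initial values. Then
$\rd\omega(u_s,v_s)=\gamma(u_s,v_s)\rd s$, the process $G_s(u)$ is a martingale, and
\begin{equation}\label{Z}
 Z_s:=\exp\Big(i\int_0^s\sum_km_k(u)\rd w_k
 +\int_0^s\Big(if(u)-\frac i6\kappa(u)-\frac12\sum_kl_k(u)^2\Big)\rd t\Big)\chi_s(u_s)
\end{equation}
is a martingale with $|Z_s|\leq|\chi_s(u_s)|\leq1$.
\end{lem}

\begin{proof}
By It\^o's formula, the drifts of $Z_s$ and $G_s(u)$ vanish in view of (\ref{PDE}) and
(\ref{cov}). These local martingales are martingales, since $Z$ is bounded and $u$ has
locally bounded moments of all orders. Each $S_k$ satisfies
$\omega(S_ku,v)+\omega(u,S_kv)=0$. Therefore $\omega(u_s,v_s)$ has no martingale part,
and its drift is $2\sum_k(l_k(u)m_k(v)-m_k(u)l_k(v))$. Replacing $m_k$ by $\tilde m_k$
adds $2\mu^\rT(u\circ v-v\circ u)=0$.
\end{proof}

The symplectic area of two solutions thus moves continuously to zero. This already
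restricts the attainable states.

\begin{thm}\label{th:grid}
The characteristic function of any attainable state satisfies
\[
 |\chi(r)|^2+|\chi(r')|^2\leq1\qquad\text{whenever}\quad|\omega(r,r')|\geq\pi.
\]
\end{thm}

\begin{proof}
Start $u,v$ at $r,r'$, extended by zeros on the auxiliary modes. The first time $\tau$
at which $|\omega(u_s,v_s)|=\pi$ is almost surely finite. Optional stopping in (\ref{Z})
gives
\[
 |\chi(r)|^2+|\chi(r')|^2\leq\bE\big(|\chi_\tau(u_\tau)|^2+|\chi_\tau(v_\tau)|^2\big).
\]
The unitaries $e_{u_\tau}$ and $e_{v_\tau}$ anticommute. Multiply them by phases so that
their expectations $a,b$ are nonnegative, and let $A,B$ be their Hermitian parts. Then
$AB+BA=0$, so $\|aA+bB\|^2\leq a^2+b^2$. Since the expectation of $aA+bB$ is $a^2+b^2$,
it follows that $a^2+b^2\leq1$.
\end{proof}

The stabilizers $\re^{2i\sqrt\pi q}$ and $\re^{2i\sqrt\pi p}$ of the grid qubit
\cite{GKP} have $|\omega|=4\pi$. An accurate grid state requires both expectations to be
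close to one, whereas in an attainable state at least one has modulus at most $1/\sqrt2$.
General targets require control of the phase in (\ref{Z}), which is the subject of the
next section.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{TOTAL VARIATION OF THE CUBIC PHASE}\label{sec:var}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The form $\kappa$ does not appear in (\ref{cov}). Nevertheless, the variance of a single
output observable controls its integral along the dual diffusion. The idea is to write
$u$ as the midpoint of two controlled copies of the diffusion, with a control which
converts $|\kappa|$ into symplectic area.

\begin{lem}\label{lem:var}
There is an absolute constant $c_0$ such that every solution of (\ref{SDE}) with a
deterministic initial value satisfies
\[
 \bE\Big(\int_0^\infty|\kappa(u_s)|\rd s\Big)^{1/2}\leq c_0\|u_0\|_0^{3/2}.
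\]
\end{lem}

\begin{proof}
Fix a horizon $h>0$. Let $\varkappa$ be the supremum of
$\bE(\int_\sigma^h|\kappa(u_s)|\rd s)^{1/2}$ over starting times $\sigma\in[0,h]$ and
starting points with $\|u_\sigma\|_\sigma=1$. The matrices $\Sigma_s$ are bounded, and
hence uniformly positive definite by the uncertainty relation. Thus $\varkappa<\infty$.
By homogeneity, it suffices to bound $\varkappa$ by an absolute constant.

Take such a starting point and a number $M>1$. In this proof, all integrals, including
those in $G$, start at $\sigma$. Let $y,z$ start at $u_\sigma$ and solve
\begin{align*}
 \rd y&=Fy\,\rd s+\sum_kS_ky\,\big(\rd w_k+\vartheta\,l_k(z)\rd s\big),\\
 \rd z&=Fz\,\rd s+\sum_kS_kz\,\big(\rd w_k-\vartheta\,l_k(y)\rd s\big),
 \qquad \vartheta:=\frac1M\tanh\Big(h\,\kappa\Big(y,z,\frac{y+z}2\Big)\Big).
\end{align*}
The coefficients are locally Lipschitz. By (\ref{kappa}), the two additional drifts are
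$\pm\vartheta\,y\circ z$, so that $(y+z)/2=u$. Let $D^y$ and $D^z$ be the stochastic
exponentials of $-\int\vartheta\sum_kl_k(z)\rd w_k$ and
$\int\vartheta\sum_kl_k(y)\rd w_k$. Let $\tau$ be the first time at which $G(y)$ or
$G(z)$ reaches $M$, or $D^y$ or $D^z$ reaches $9/10$, or $s=h$. There is no explosion
before $\tau$, and both stochastic integrals have quadratic variation at most $1/M$ at
time $\tau$.

By Girsanov's theorem \cite{KS}, under the probability $D^y_\tau\bP$ the process $y$
coincides up to $\tau$ with a solution of (\ref{SDE}). Since $D^y_\tau\geq9/10$,
\begin{equation}\label{gir}
 \bE\Big(\int_\sigma^\tau|\kappa(y)|\rd s\Big)^{1/2}\leq\frac{10}9\varkappa,\qquad
 \bE G_\tau(y)\leq\frac{10}9.
\end{equation}
Also, $\bE(D^y_\tau-1)^2\leq\re^{1/M}-1\leq2/M$. The same bounds hold for $z$, and
Markov's inequality gives $\bP(\tau<h)\leq403/M$.

The calculation of Lemma~\ref{lem:mart}, with the additional drifts included, yields
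\[
 \rd\omega(y,z)=\big(\gamma(y,z)-2\vartheta\,\kappa(y,z,u)\big)\rd s.
\]
As $\omega(y,z)$ starts at zero, (\ref{area}) shows that
$\int_\sigma^\tau\vartheta\,\kappa(y,z,u)\rd s\leq M$. Since
$x\tanh(hx)\geq|x|-1/h$ for real $x$,
\begin{equation}\label{mixed}
 \int_\sigma^\tau|\kappa(y,z,u)|\rd s\leq M^2+1.
\end{equation}
We now use the polarization identity
\[
 8\kappa(u)=\kappa(y)+\kappa(z)+6\kappa(y,z,u)
\]
and the subadditivity of the square root. The interval $[\sigma,\tau]$ is covered by
(\ref{gir}) and (\ref{mixed}). Since $\|u_\tau\|_\tau^2\leq M$, the strong Markov
property bounds the contribution of $[\tau,h]$ by $\varkappa M^{3/4}\bP(\tau<h)$. Taking
the supremum over the starting data, we obtain
\[
 \varkappa\leq\Big(\frac{20}{9\sqrt8}+403M^{-1/4}\Big)\varkappa+\sqrt{3(M^2+1)/4}.
\]
Here $20/(9\sqrt8)<0.8$, so a sufficiently large absolute constant $M$ completes the
proof.
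\end{proof}

For $r\in\mR^{2n}$, let $u_s(r)$ be the solution of (\ref{SDE}) started at $r$, extended
by zeros. It is linear in $r$. Define an antisymmetric matrix $\Delta_s$, a quadratic
form $Q_s\geq0$ and a real cubic form $K_s$ by
\begin{align*}
 r^\rT(\Theta+\Delta_s)r'&:=\omega(u_s(r),u_s(r')),\\
 Q_s(r)&:=\int_0^s\sum_kl_k(u_t(r))^2\rd t,\qquad
 K_s(r):=-\frac16\int_0^s\kappa(u_t(r))\rd t.
\end{align*}
The process $g_s:=(\Delta_s,Q_s,K_s)$ starts at zero and takes values in a space whose
dimension depends only on $n$. Fix a Euclidean norm $|\cdot|$ on this space, and let
$V_s$ be the total variation of $g$ on $[0,s]$. By Lemma~\ref{lem:mart} and
(\ref{area}), the expected variations of $\Delta$ and $Q$ are bounded by a multiple of
$\cE(\rho)$. A cubic form is determined by its values at finitely many fixed points, so
Lemma~\ref{lem:var} applies to $K$. Hence, by Markov's inequality,
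\begin{equation}\label{V}
 \bP\big(V_\infty\leq c_n\cE(\rho)^{3/2}\big)\geq1/2,
\end{equation}
where $c_n$ depends only on $n$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{STATES WITH QUADRATIC ANNIHILATORS}\label{sec:alg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This section is independent of the dynamics. Polynomial operators act on
$\psi\in L^2(\mR^n)$ in the sense of tempered distributions, so no regularity of $\psi$
is assumed. We use the following theorem of Calabi \cite{C}. Let $\Phi$ be a smooth
function on a connected open subset of $\mR^d$, with $\nabla^2\Phi\succ0$ and
$\det\nabla^2\Phi$ constant. If the Riemannian metric $\nabla^2\Phi$ is complete, then
$\Phi$ is a quadratic polynomial.

\begin{lem}\label{lem:alg}
A unit vector $\psi\in L^2(\mR^n)$ has a cubic factor in each of the following cases.
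\begin{itemize}
\item[(i)] It is annihilated by a nonzero element of $\cP_1$.
\item[(ii)] There are a real cubic form $C\neq0$ on $\mR^{2n}$, a complex vector $\xi$
and a complex matrix $\Xi$ such that, for all $a\in\mR^{2n}$,
\begin{equation}\label{La}
 L_a\psi=0,\qquad L_a:=a^\rT\big(\nabla C(x)+\Xi x+\xi\big),\qquad
 a^\rT(\Im\,\Xi)a\geq0.
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: three observations.} Suppose that
\begin{equation}\label{first}
 \big(p_j-\partial_jS(q_1,\ldots,q_d)\big)\psi=0,\qquad j=1,\ldots,d,
\end{equation}
where $S\in\cP_3$ has a real cubic part. Then $\psi=\re^{iS}\psi'(q_{d+1},\ldots,q_n)$,
and square integrability makes the quadratic part of $\Im\,S$ positive definite. An
affine change of $q_1,\ldots,q_d$ and a quadratic phase bring $\re^{iS}$ to a multiple
of a cubic phase state. It therefore suffices to obtain (\ref{first}) in some canonical
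coordinates.

Next, let $(h+i\nu)\psi=0$, where $h\in\cP_2$ and $\nu\in\cP_1$ are real. The Wigner
function $W$ of $\psi$ is nonzero, continuous and square integrable, and it vanishes at
infinity \cite{F}. For $\Pi:=|\psi\ket\bra\psi|$ we have $[h,\Pi]+i(\nu\Pi+\Pi\nu)=0$,
that is, $\{W,h\}=2\nu W$. Hence the affine symplectic flow $\varphi_t$ of
$\Theta\nabla h$ satisfies
\begin{equation}\label{flow}
 W(\varphi_tx)=\exp\Big(2\int_0^t\nu(\varphi_sx)\rd s\Big)W(x),\qquad t\in\mR.
\end{equation}

Finally, if $\nu$ is constant along this flow, then boundedness of $W$ gives $\nu W=0$.
Thus
\begin{equation}\label{obs}
 \{\nu,h\}=0\quad\Longrightarrow\quad\nu=0.
\end{equation}
In case (i), apply (\ref{obs}) to the annihilator and to its multiple by $i$. This shows
that $\{\nu,h\}\neq0$, and (\ref{first}) follows with $d=1$. For the rest of the proof,
assume that (ii) holds and (i) does not.

\emph{Step 2: a Lie algebra of affine maps.} Each element $L=h+i\nu$ of the real Lie
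algebra generated by the $L_a$ under the Poisson bracket annihilates $\psi$ and has the
form considered above. Write $\Theta\nabla h(x)=Rx+{\rm const}$ and
$\Theta\nabla\nu=\eta$. The pairs $(R,\eta)$ form a Lie algebra $\fg$ with the bracket
\[
 [(R,\eta),(R',\eta')]=([R,R'],\,R\eta'-R'\eta).
\]
Every such $R$ is skew with respect to $\omega$. Denote the pair of $L_a$ by
$(R_a,\Ups a)$. The form $\omega(R_aa',a'')$ is the third derivative of $C$, so it is
totally symmetric, and $R_aa'=R_{a'}a$. The bilinear form
$b(a,a'):=\omega(\Ups a,a')=a^\rT(\Im\,\Xi)a'$ has a nonnegative symmetric part.
Consequently,
\begin{equation}\label{acc}
 b(a,a)=0\quad\Longrightarrow\quad b(a,\cdot)=-b(\cdot,a).
\end{equation}

Let $U\neq0$ be the span of all $R_aa'$. Its symplectic complement is
$U^\omega=\{a:R_a=0\}$. For $a\in U^\omega$, the polynomial $L_a$ is affine and hence
zero, so (\ref{acc}) gives $b(\cdot,a)=0$. Thus $\Ups$ takes values in $U$. It follows
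that $\eta$ and the range of $R$ lie in $U$ for all $(R,\eta)\in\fg$.

Put $\fk:=\{R:(R,0)\in\fg\}$. By (\ref{flow}) and (\ref{obs}), the corresponding flows
preserve $W$. They therefore preserve the uniform distribution on the compact set
$\{|W|\geq\frac12\max|W|\}$, whose covariance matrix is nonsingular. Hence all elements
of $\fk$ are skew with respect to one Euclidean inner product.

\emph{Step 3: the vectors $\eta$ fill $U$.} Let $\cN$ be the symplectic complement of
the subspace $\{\eta:(R,\eta)\in\fg\}$. We have to show that $R_z=0$ for $z\in\cN$. For
such $z$ we have $b(\cdot,z)=0$. By (\ref{acc}), $\Ups z=0$, and so $R_z\in\fk$. The
bracket formula shows that $\fk$ preserves the subspace of vectors $\eta$, and hence
preserves $\cN$. The braid lemma on $\cN$ now gives
\begin{equation}\label{zz}
 R_zz'=0,\qquad z,z'\in\cN.
\end{equation}
Pairing $z\in\cN$ with the vector part $R_a\Ups a'-R_{a'}\Ups a$ of a bracket gives
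\begin{equation}\label{bz}
 b(a',R_za)=b(a,R_za').
\end{equation}
If $R_z^2a=-\lambda a$ with $\lambda>0$, the choice $a'=R_za$ yields
$b(a',a')=-\lambda b(a,a)$, so $b(a,a)=0$. Such vectors $a$ span the range of $R_z$.
Therefore $b(a,\cdot)=-b(\cdot,a)$ for all $a$ in this range. Together with (\ref{bz}),
this implies $b(R_za,a')=-b(a,R_za')$ for all $a,a'$, which means that
$\Ups R_z=R_z\Ups$.

It follows that $D_a:=[R_z,R_a]-R_{R_za}$ belongs to $\fk$ for every $a$. Since $D_aa'$
is symmetric in $a,a'$, the braid lemma gives $D_a=0$. By (\ref{zz}), the operators
$R_z$, $z\in\cN$, therefore commute. Suppose that they are not all zero. Then there is a
nonzero real linear form $\theta$ on $\cN$ for which
\[
 P:=\{a:\ R_zR_{z'}a=-\theta(z)\theta(z')a\ \text{ for all }z,z'\in\cN\}\neq0.
\]
The complexification of $P$ is the sum of the joint eigenspaces with eigenvalues
$\pm i\theta$. It is $\omega$-orthogonal to the other joint eigenspaces, so $P$ is
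symplectic. Moreover, $\Ups P\subset P$, and $b$ is antisymmetric on $P$. Choose a
symplectic basis $e_j,f_j$ of $P$, with $\omega(e_j,f_j)=1$, and consider
\[
 (R_*,\eta_*):=\sum_j\big[(R_{e_j},\Ups e_j),(R_{f_j},\Ups f_j)\big]\in\fg.
\]
The tensor $\sum_j(e_j\ox\Ups f_j-f_j\ox\Ups e_j)$ corresponds under $\omega$ to the
restriction of $b$ to $P$, and so is antisymmetric. The vector $\eta_*$ is its image
under the symmetric map $a\ox a'\mapsto R_aa'$. Thus $\eta_*=0$ and $R_*\in\fk$. For
$z,z'\in\cN$,
\[
 \omega(R_*z,z')=\sum_j\big(\omega(R_{z'}e_j,R_zf_j)+\omega(R_ze_j,R_{z'}f_j)\big)
 =(\dim P)\,\theta(z)\theta(z').
\]
Hence $\theta$ vanishes on the kernel of $R_*|_\cN$. Taking $z'=R_*z$ gives
$\theta(z)\theta(R_*z)=0$ identically, so $\theta$ also vanishes on $R_*\cN$. Since
$R_*|_\cN$ is skew for a Euclidean inner product, these two subspaces span $\cN$. This
contradicts $\theta\neq0$.

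\emph{Step 4: $U$ is isotropic.} The vector fields $y\mapsto Ry+\eta$, with
$(R,\eta)\in\fg$, generate a connected group of affine maps of $U$. By Step~3, the orbit
${\cal O}$ of the origin is open in $U$. The group preserves volume, because
$\Tr(R|_U)=\Tr R=0$. Define
\[
 \Phi(y):=\ln\int\re^{4\omega(x,y)}W(x)^2\rd x,\qquad y\in U.
\]
Substitute $\varphi_tx$ for $x$ and use (\ref{flow}). The exponent becomes
$4\omega(x,y_{-t})$ plus an affine function of $y$ which does not depend on $x$, where
$y_t$ is the flow of $Ry+\eta$ started at $y$. Thus each element of the group changes
$\Phi$ by an affine function. Since $\Phi(0)$ is finite, $\Phi$ is finite and hence
smooth on ${\cal O}$. Its Hessian is a nonsingular covariance matrix and defines an
invariant Riemannian metric on ${\cal O}$. This metric is complete because it is
homogeneous, and its determinant is constant because the group preserves volume. By
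Calabi's theorem, $\nabla^2\Phi$ is constant.

Each $R_a|_U$ is therefore skew for the inner product $\nabla^2\Phi$. By the braid
lemma, $R_yy'=0$ for $y,y'\in U$. For arbitrary $a$, this gives
$\omega(R_ay,y')=\omega(R_yy',a)=0$, so $R_aU\subset U^\omega$. Since $R_aU^\omega=0$,
the skew operator $R_a|_U$ has square zero and must vanish. Thus $U\subset U^\omega$.

\emph{Step 5: factorization.} Let $y_1,\ldots,y_d$ be a basis of $U$. The linear forms
$q_j:=\omega(y_j,x)$ commute, and $C$ depends only on them. All brackets in $\fg$ now
vanish, so Step~3 shows that $\Ups$ maps onto $U$. Among the $L_a$ we can therefore find
\[
 L^{(j)}=r_j(q)+h_j(x)+iq_j+{\rm const},\qquad j=1,\ldots,d,
\]
with real quadratic forms $r_j$ and real linear forms $h_j$. The matrix
$(\{q_k,h_j\})$ is nonsingular, since otherwise a real combination of the $L^{(j)}$
would violate (\ref{obs}). The brackets $\{L^{(j)},L^{(k)}\}$ are affine annihilators of
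$\psi$, and hence are zero. In particular, $\{h_j,h_k\}=0$. A real linear recombination
thus turns the $h_j$ into momenta $p_j$ conjugate to the $q_j$, and turns the $L^{(j)}$
into commuting operators $p_j-s_j(q)$. Commutativity gives $s_j=\partial_jS$, and the
cubic part of $S$ is real. This is (\ref{first}).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{FIDELITY GAP}\label{sec:gap}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We identify Hilbert--Schmidt operators on $n$ modes with their characteristic functions,
so that $\bra A,B\ket=\Tr(A^\dagger B)=(2\pi)^{-n}\int\overline{\chi_A}\chi_B\,\rd r$.
Consider the convex cone of triples $g=(\Delta,Q,K)$ with $Q\geq0$. Choose
$\delta_0<|(\Theta,0,0)|$ so small that $J:=(I+\Theta^{-1}\Delta)^{1/2}$ is given by a
convergent power series on a neighbourhood of $|g|\leq\delta_0$. Then
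$J^\rT\Theta J=\Theta J^2=\Theta+\Delta$. Define an operator $\cT_g$ and its
linearization $\cD_g$ at $g=0$ by
\[
 (\cT_g\chi)(r):=\re^{iK(r)-Q(r)/2}\chi(Jr),\qquad
 \cD_g\chi:=(iK-Q/2)\chi+\tfrac12(\Theta^{-1}\Delta r)^\rT\nabla\chi.
\]
Since $Q\geq0$, Taylor's formula gives, for each fixed Schwartz function $B$,
\begin{equation}\label{taylor}
 \|\cT_g\|^2\leq1/\det J,\qquad \|\cT_g^*B-B-\cD_g^*B\|=O(|g|^2).
\end{equation}
For the target $\Pi=|\psi\ket\bra\psi|$ and a Schwartz vector $\zeta\perp\psi$, put
\[
 B_\zeta:=|\zeta\ket\bra\zeta|,\qquad \Lambda_\zeta(g):=\bra\cD_g^*B_\zeta,\Pi\ket.
\]
This is a real linear form in $g$.

\begin{lem}\label{lem:test}
Suppose $\psi$ has no cubic factor. Then there are finitely many Schwartz unit vectors
$\zeta_j\perp\psi$ and a constant $c>0$ such that
$\max_j\Lambda_{\zeta_j}(g)\geq c|g|$ for all $g$ with $Q\geq0$.
\end{lem}

\begin{proof}
By compactness, it suffices to show that $g=0$ whenever $Q\geq0$ and
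$\Lambda_\zeta(g)\leq0$ for all Schwartz $\zeta\perp\psi$. Write
$Q(r)=(\Theta r)^\rT\hat Q\,\Theta r$ and $K(r)=C(\Theta r)$, and let
$\Gamma:=\Theta^{-1}\Delta\Theta^{-1}$, which is antisymmetric. Multiplication by
$(\Theta r)_j$ corresponds to $[X_j,\cdot\,]$, and $\partial/\partial r_j$ corresponds
to $iX_j\bullet(\cdot)$. On expanding the commutators, the terms which begin or end with
$\Pi$ disappear, because $\zeta\perp\psi$. What remains is
\begin{equation}\label{Lambda}
 \Lambda_\zeta(g)=z^*\big(\hat Q+i\Gamma/2\big)z+2\,\Im(z^*y),\qquad
 z_j:=\bra\zeta|X_j\psi\ket,\quad y_j:=\bra\zeta|(\partial_jC)\psi\ket.
\end{equation}
By Lemma~\ref{lem:alg}(i), the distributions $\psi,X_1\psi,\ldots,X_{2n}\psi$ are
linearly independent. Hence $z$ ranges over all of $\mC^{2n}$. If $z=0$ for some
$\zeta_0$, then also $y=0$ for $\zeta_0$; otherwise $\Lambda_{\zeta+t\zeta_0}(g)$ would
be unbounded above in $t\in\mC$ for a suitable $\zeta$. Thus $y=-\Xi z$ for a fixed
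complex matrix $\Xi$. This means that every entry of $(\nabla C+\Xi X)\psi$ is a
multiple of $\psi$. For real $z$, (\ref{Lambda}) gives
$2z^\rT(\Im\,\Xi)z\geq z^\rT\hat Qz\geq0$. Thus (\ref{La}) holds, and
Lemma~\ref{lem:alg}(ii) forces $C=0$. Then $\hat Q+i\Gamma/2\preceq0$. This matrix has a
nonnegative trace, so it is zero, and $g=0$.
\end{proof}

\begin{thm}\label{th:gap}
Let $\psi\in L^2(\mR^n)$ be a unit vector which is not a cubic phase state. Then there
is a finite constant $C_\psi$, depending only on $\psi$, such that every attainable
state $\rho$ satisfies
\begin{equation}\label{gap}
 1-\bra\psi|\rho|\psi\ket\geq\exp\big(-C_\psi\,\cE(\rho)^{3/2}\big).
\end{equation}
\end{thm}

\begin{proof}
Tensor products of cubic phase states are cubic phase states. By removing cubic factors
successively, we can therefore write $\psi=\cU(\psi_1\ox\psi')$, where $\cU$ is Gaussian
and $\psi'$ has at least one mode and no cubic factor. The corresponding reduced state
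of $\cU^\dagger\rho\,\cU$ is attainable. Its fidelity with $\psi'$ is at least
$\bra\psi|\rho|\psi\ket$, and its energy is at most a fixed multiple of $\cE(\rho)$. So
we may assume that $\psi$ has no cubic factor. Let $\veps$ be the left-hand side of
(\ref{gap}). Below, $\lesssim$ denotes an inequality up to a factor which depends only
on $\psi$.

For $0<\delta\leq\delta_0$, let $\tau_*$ be the first time at which $|g_s|=\delta$. It
is almost surely finite, because $\Delta_s\to-\Theta$ in probability. Let $Z_s(r)$ be
the martingale (\ref{Z}) associated with $u_s(r)$. For $s\leq\tau_*$, the linear map
$r\mapsto u_s(J^{-1}r)$ preserves $\omega$, and so it selects $n$ canonical modes of the
full system. The terms of (\ref{Z}) with $m_k$ and $f$ are linear in $r$ and only
displace the state of these modes. Hence
\begin{equation}\label{rep}
 Z_s=\cT_{g_s}\sigma_s,\qquad Z_0=\rho,
\end{equation}
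where $\sigma_s$ is a random density operator of $n$ modes.

Take the vectors from Lemma~\ref{lem:test}, write $B_j$ and $\Lambda_j$ for
$B_{\zeta_j}$ and $\Lambda_{\zeta_j}$, and put
\[
 Y_s:=Z_s-\Pi,\qquad M_j(s):=\bra B_j,Z_s\ket,\qquad
 \lambda_j(s):=\Lambda_j(g_s),\qquad R_j:=M_j-\lambda_j.
\]
Each $M_j$ is a bounded continuous real martingale, and $0\leq M_j(0)\leq\veps$. We
first prove that, for every stopping time $\tau\leq\tau_*$,
\begin{equation}\label{key}
 \bE|R_j(\tau)|\lesssim\veps+\bE|g_\tau|^2.
\end{equation}
Put $a:=|\bE g_\tau|$, $x:=\bE|g_\tau|^2$ and $y:=\bE\|Y_\tau\|^2$. Optional stopping
gives $\bE Z_\tau=\rho$. Since $\|\sigma_\tau\|\leq1$, relations (\ref{taylor}) and
(\ref{rep}) imply that
\begin{equation}\label{y}
 y=\bE\|Z_\tau\|^2-1+2\veps\leq\bE(1/\det J)-1+2\veps\lesssim\veps+a+x.
\end{equation}
Apply (\ref{taylor}) to $B_j$ and to the functions $\cD_g^*B_j$, which lie in a fixed
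finite-dimensional space of Schwartz functions. This gives
$M_j=\bra B_j,\sigma\ket+\bra\cD_g^*B_j,Z\ket+O(|g|^2)$, or equivalently
\begin{equation}\label{R}
 R_j=\bra B_j,\sigma\ket+E_j,\qquad \bra B_j,\sigma\ket\geq0,\qquad
 |E_j|\lesssim|g|^2+|g|\,\|Y\|.
\end{equation}
After averaging,
\begin{equation}\label{avg}
 \Lambda_j(\bE g_\tau)+\bE\bra B_j,\sigma_\tau\ket\leq\veps+\bE|E_j(\tau)|,\qquad
 \bE|E_j(\tau)|\lesssim x+\sqrt{xy}.
\end{equation}
The triple $\bE g_\tau$ has $Q\geq0$, so Lemma~\ref{lem:test} yields
$a\lesssim\veps+x+\sqrt{xy}$. Together with (\ref{y}), this gives $a+y\lesssim\veps+x$.
Now (\ref{avg}) bounds both $\bE|E_j(\tau)|$ and $\bE\bra B_j,\sigma_\tau\ket$ by a
multiple of $\veps+x$, and (\ref{key}) follows from (\ref{R}).

By (\ref{key}), the process $\lambda_j$, which has finite variation, is close to a
continuous martingale. We use this to show that it is small. For $v\geq0$, let
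\[
 \tau_v:=\min\big(\tau_*,\inf\{s:V_s>v\}\big),\qquad x(v):=\bE|g_{\tau_v}|^2.
\]
Integration by parts gives
$\bE(\lambda_jM_j)(\tau_v)=\bE\int_0^{\tau_v}M_j\rd\lambda_j$. On substituting
$M_j=\lambda_j+R_j$, we obtain
\[
 \frac12\bE\lambda_j(\tau_v)^2
 =\bE\int_0^{\tau_v}R_j\rd\lambda_j-\bE(\lambda_jR_j)(\tau_v)
 \lesssim\int_0^v\bE|R_j(\tau_w)|\rd w+\delta\,\bE|R_j(\tau_v)|.
\]
Since $|g|^2\lesssim\sum_j\lambda_j^2$ by Lemma~\ref{lem:test}, the estimate (\ref{key})
leads to
\[
 x(v)\leq C_1\int_0^v\big(\veps+x(w)\big)\rd w+C_1\delta\big(\veps+x(v)\big),
\]
where $C_1$ depends only on $\psi$. Choose $\delta:=\min(\delta_0,1/(2C_1))$. Gronwall's
inequality then gives $x(v)\leq2\veps\,\re^{2C_1v}$. On the other hand, for
$v=c_n\cE(\rho)^{3/2}$, (\ref{V}) shows that $\tau_v=\tau_*$ with probability at least
$1/2$, so $x(v)\geq\delta^2/2$. Therefore
\[
 \veps\geq\frac{\delta^2}4\exp\big(-2C_1c_n\cE(\rho)^{3/2}\big).
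\]
Since $\cE(\rho)\geq1$, the prefactor can be absorbed into the exponent.
\end{proof}

A cubic phase state of one mode has a quadrature with a Gaussian distribution. Excited
Fock states and nontrivial superpositions of two coherent states have no such
quadrature, so (\ref{gap}) applies to all of them. The next section shows that the
exception made in Theorem~\ref{th:gap} is necessary.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{GENERATION OF CUBIC PHASE STATES}\label{sec:gen}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Annihilation operators conjugated by a cubic phase are natural couplings for this task,
and were used for one mode in \cite{BH}. Closure of the moment equations requires them
to be accompanied by a cubic Hamiltonian, which moves the target. This motion can be
followed exactly if the cubic phase grows at the right exponential rate.

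\begin{thm}\label{th:iff}
A pure state of $n$ modes is a trace-norm limit of attainable states $\rho_k$ with
$\sup_k\cE(\rho_k)<\infty$ if and only if it is a cubic phase state. In that case the
approximation is provided by time-varying systems of type {\rm(a)} without auxiliary
modes, with infidelity $O(\re^{-2T})$ for the running time $T$.
\end{thm}

\begin{proof}
Necessity follows from Theorem~\ref{th:gap}. For sufficiency, we may take
$\psi=\re^{iC(q)}|0\ket$. For $0\leq t\leq T$, put $\lambda(t):=\re^{(t-T)/2}$ and
$\cU_t:=\re^{i\lambda(t)C(q)}$. Let $\sigma_t$ evolve from the vector
$\cU_0^\dagger|0\ket$ under pure loss, that is, with zero Hamiltonian and the couplings
$(p_j-iq_j)/\sqrt2$. Its moments of every order are bounded uniformly in $t$ and $T$.
The same is then true of $\varrho_t:=\cU_t\sigma_t\cU_t^\dagger$. This family starts at
the vacuum and solves the master equation with
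\begin{equation}\label{protocol}
 L_j=\frac{p_j-\lambda\,\partial_jC(q)-iq_j}{\sqrt2},\qquad
 H=-\dot\lambda\,C(q)=-\frac\lambda2C(q).
\end{equation}
In the notation of Lemma~\ref{lem:normal}, the tensor $\sum_jA_j\ox\beta_j$ is
$\lambda/2$ times the third derivative of $C$. It is totally symmetric, and
$c=3\lambda C$. Hence $H=-c/6$, the system is quasilinear, and $\varrho_T$ is
attainable. The mean photon number of $\sigma_0$ is
$\frac12\re^{-T}\bra0|\,|\nabla C|^2|0\ket$, and pure loss multiplies it by $\re^{-T}$.
Therefore
\[
 1-\bra\psi|\varrho_T|\psi\ket=1-\bra0|\sigma_T|0\ket
 \leq\tfrac12\re^{-2T}\bra0|\,|\nabla C|^2|0\ket,
\]
which implies convergence in the trace norm.
\end{proof}

A time-invariant version of (\ref{protocol}) comes close to the target. For one mode,
take $\lambda=1$ and $H=-C(q)/2+(qp+pq)/12$. Conjugation by $\re^{-iC}$ turns this system
into a linear one, with damping rates $1/3$, $2/3$ and stationary variances $3/4$, $3/8$
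for $q$, $p$. The quasilinear system is quadratically stable, since its second moment
equations are triangular with the rates $2/3$, $1$, $4/3$. The leading eigenvector of
its invariant state is a cubic phase state, with eigenvalue
$(1/2+\sqrt{9/32})^{-1}>0.97$ regardless of the size of $C$. We have not determined
whether invariant states alone can approach a non-Gaussian cubic phase state with
fidelity tending to one, nor whether the gap (\ref{gap}) can always be made independent
of the output energy.

\end{document}
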